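# The price of convex unions in dimensionality reduction

Claude

*Autonomous unpublished manuscript*

**Abstract** We study how accurately a convex union of $m$ subsets of the unit ball can be embedded in $\mathbb R^k$ by a map that may be nonlinear and may depend on the sets. For $m\ge Ck$ and each $\tau\ge1$, we construct $m$ segments such that every map changes some distance between convex combinations of $\tau$ of their points by at least a constant times $\min\{1,\sqrt{\min\{\tau\log(m/k),\log m\}/k}\}$. Hence the $\log m$ in the random projection bound of Reeve, Kabán and Bootkrajang cannot be replaced by $\log(m/k)$, although this replacement is possible for finite sets. We give two applications. (1) In the worst case over sets with prescribed Gaussian width bounds $w_j\ge1$, a single inequality characterises the achievable element-wise tolerances $\epsilon_j\le1$, up to universal constants. (2) For $\epsilon$ below a universal constant, the optimal dimension for terminal embeddings of $n$ points in $\mathbb R^d$ is of order $\min\{n,d,\epsilon^{-2}\log n\}$. This can exceed the optimal Johnson–Lindenstrauss dimension by an unbounded factor.

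**Keywords** Convex unions · Random projection · Lower bounds · Terminal embeddings

## 1 Introduction

Consider a sequence $\mathbb S=(\mathbb S_j)_{j\in[m]}$ of non-empty subsets of a Euclidean unit ball. Its convex combinations of order $\tau$, and its convex union, are

$$\overline{\mathbb S}_\tau:=\Big\{\sum_{t\in[\tau]}\alpha_ts_t:\ s_t\in\bigcup_{j}\mathbb S_j,\ \alpha_t\ge0,\ \sum_t\alpha_t=1\Big\},\qquad \overline{\mathbb S}:=\bigcup_{\tau\in\mathbb N}\overline{\mathbb S}_\tau .$$

Write $\mathfrak G(S):=\mathbb E\sup_{s\in S}\langle g,s\rangle$ for the Gaussian width. Reeve et al. (2024) assign to $s\in\overline{\mathbb S}$ the complexity $\mathfrak G_{\mathbb S}(s)$, the infimum of $\sum_t\alpha_t\mathfrak G(\mathbb S_{j_t})$ over its representations with $s_t\in\mathbb S_{j_t}$. By their Theorem 2, a standard Gaussian matrix $R$ with $k$ rows satisfies, with constant probability and for all $s\in\overline{\mathbb S}$,

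$$\Big|\frac{\|Rs\|}{\sqrt k}-\|s\|\Big|\le\frac C{\sqrt k}\Big(\mathfrak G_{\mathbb S}(s)+\sqrt{\log m}+\sqrt{\log(2+\max_j\mathfrak G(\mathbb S_j))}\Big).\tag{1}$$

They attribute the $\log m$ to the need to handle all convex combinations at once. Could a better map avoid it?

There is reason to expect so. A map designed for $m$ given points preserves their distances with error of order $\sqrt{\log(m/k)/k}$ when $m\ge2k$ (Jain 2026). The classical lower bounds for their convex hull are of this same order. When $m$ is proportional to $k$, these bounds contain no logarithm at all.

We show that convex combinations bring the logarithm back. Each additional term in the combination costs a further $\log(m/k)$, until the total reaches $\log m$. This lets us determine how far (1) can be improved in terms of its own parameters.

### 1.1 Related work

Gaussian width bounds for random projections were developed by Klartag and Mendelson (2005) and Liaw et al. (2017), among others. Narayanan and Nelson (2019) isolated additive norm preservation on the convex hull of finitely many unit vectors, which they call convex hull distortion. They used it to construct terminal embeddings in dimension $O(\epsilon^{-2}\log n)$, improving on Elkin et al. (2017) and Mahabadi et al. (2018).

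For $n$-point sets, Larsen and Nelson (2017) and Alon and Klartag (2017) proved lower bounds against arbitrary maps. Jain (2026) proved the matching upper bound, so the optimal dimension is of order $\min\{n,d,\epsilon^{-2}\log(2+\epsilon^2n)\}$. For convex hulls these lower bounds give error $\sqrt{\log(m/k)/k}$. The Gelfand width estimate of Garnaev and Gluskin (1984) gives the same for linear maps. We know of no stronger lower bound for arbitrary maps on convex hulls, or for terminal embeddings.

Our proof draws on several earlier ideas. Counting rounded embeddings is the method of Larsen and Nelson (2017) and Alon and Klartag (2017). The logarithm arises because a dense graph contains a complete bipartite graph of logarithmic size (Kővári et al. 1954); see also the discrepancy bounds of Erdős and Spencer (1974). To handle nonlinear maps we need a whole distribution on such subgraphs. We construct it by a variant of the counting lemma for quasirandom graphs (Chung et al. 1989), and use it as a dual witness, in the spirit of Linial and Shraibman (2009).

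### 1.2 Contributions

- For $m\ge Ck$ and every $\tau$, we prove a lower bound for arbitrary maps on $\overline{\mathbb S}_\tau$ (Theorem 1). It interpolates between the finite-set rate and (1). Its order is optimal when $\tau\log(m/k)\ge\frac23\log m$, and otherwise it is optimal among well-conditioned configurations (Proposition 1).
- For width bounds $w_j\ge1$ and tolerances $\epsilon_j\le1$, we characterise the worst-case achievable element-wise guarantees up to constants (Theorem 2). A linear map always attains them.
- We show that the terminal embeddings of Narayanan and Nelson remain optimal in the range where the Johnson–Lindenstrauss lemma can be improved (Corollary 2).

## 2 Theory

We first collect preliminaries, then develop our two tools in Sects. 2.1 and 2.2. Throughout, $c,C>0$ are universal constants that may change from line to line, $\asymp$ denotes equality up to such constants, and $\|\cdot\|$ is the Euclidean norm. For a vector-valued function, $\|\Phi\|_\infty:=\sup\|\Phi(\cdot)\|$. Standard probabilistic inequalities can be found in Vershynin (2018).

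A nonlinear map can preserve all norms with one coordinate, so we measure distances.

**Definition 1** *(Additive error)* For a bounded set $T$, let

$$\Delta_k(T):=\inf_{f:T\to\mathbb R^k}\ \sup_{s,s'\in T}\big|\|f(s)-f(s')\|-\|s-s'\|\big| .$$

For a linear map on a symmetric convex set, the distance error and the norm error agree within a factor of two. We use the following two results.

**Lemma 1** (Liaw et al. 2017) *For every bounded $T\subset\mathbb R^d$ and $k\ge1$ there is a linear $A:\mathbb R^d\to\mathbb R^k$ with*

$$\sup_{t\in T}\big|\|At\|-\|t\|\big|\le C\big(\mathfrak G(T)+\sup_{t\in T}\|t\|\big)/\sqrt k .$$

**Lemma 2** (Alon and Klartag 2017, Corollary 2.1) *Suppose $d\le m$, $m^{-0.49}\le\varepsilon\le0.1$ and $k\le c\min\{d,\varepsilon^{-2}\log m\}$. Then there are $m$ points in the unit ball of $\mathbb R^d$ such that no map into $\mathbb R^k$ preserves all their squared distances to within $\varepsilon$.*

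When $m\ge\max\{Ck,k^3\}$, we may take $d\asymp k$ and $\varepsilon=c\min\{1,\sqrt{\log m/k}\}$. In the unit ball, a distance error $\epsilon\le1$ gives a squared distance error of at most $5\epsilon$. So there is then a set $X$ of at most $m$ points, in a unit ball of dimension at most $Ck$, with

$$\Delta_k(X)\ge c\min\{1,\sqrt{\log m/k}\}.\tag{2}$$

### 2.1 Correlated pairs inside nearly independent tuples

The next lemma couples two tuples so that every cross pair of entries has nearly a prescribed joint density. Yet to inner products, the tuples look independent. All expectations below are over independent uniform variables.

**Lemma 3** *(Coupling)* *Let $\mathcal A,\mathcal B$ be finite sets and $\omega:\mathcal A\times\mathcal B\to[0,\lambda]$, with $\lambda\ge2$. Suppose that all functions $\phi,\psi$ into a common Euclidean space satisfy*

$$\big|\mathbb E\,(\omega(\alpha,\beta)-1)\langle\phi(\alpha),\psi(\beta)\rangle\big|\le\eta\|\phi\|_\infty\|\psi\|_\infty.\tag{3}$$

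*Given $q\in\mathbb N$, put $\zeta:=6\lambda^{4q}\eta$. There is $\pi:\mathcal A^q\times\mathcal B^q\to[0,\infty)$ such that*

$$\big|\mathbb E\,\pi(x,y)\langle\Phi(x),\Psi(y)\rangle-\langle\mathbb E\Phi,\mathbb E\Psi\rangle\big|\le\zeta\|\Phi\|_\infty\|\Psi\|_\infty\tag{4}$$

*for all vector-valued $\Phi,\Psi$, and*

$$\big|\mathbb E\,\pi(x,y)M(x_i,y_j)-\mathbb E\,\omega(\alpha,\beta)M(\alpha,\beta)\big|\le\zeta\|M\|_\infty\tag{5}$$

*for all real-valued $M$ and all $i,j\in[q]$.*

**Proof** For a tuple $x$ of length at most $q$, let $Z(x):=\mathbb E_\beta\prod_i\omega(x_i,\beta)$. Appending the $i$-th entry changes $Z$ by

$$\mathbb E_\beta\,(\omega(x_i,\beta)-1)\prod_{i'<i}\omega(x_{i'},\beta).$$

Taking $\phi$ in (3) to be the sign of this change shows that its mean absolute value is at most $\eta\lambda^{i-1}$. Hence $\mathbb E|Z-1|\le\lambda^q\eta$.

Let $x_{-i}$ denote $x$ with its $i$-th entry removed. Let $\mathcal G\subseteq\mathcal A^q$ be the set on which $Z(x)$ and all the $Z(x_{-i})$ are at most $1+1/q$. Markov's inequality gives $\mathbb P(\mathcal G^c)\le2q^2\lambda^q\eta$. Define

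$$\pi(x,y):=\mathbf 1_{\mathcal G}(x)\prod_{i,j\in[q]}\omega(x_i,y_j).$$

To prove (4), order the pairs first by $j$ and then by $i$, and telescope:

$$\prod_{i,j}\omega(x_i,y_j)-1=\sum_{i,j}(\omega(x_i,y_j)-1)\,U_{ij}V_{ij}T_{ij},$$

where

$$U_{ij}:=\prod_{j'<j}\omega(x_i,y_{j'}),\qquad V_{ij}:=\prod_{i'<i}\omega(x_{i'},y_j),\qquad T_{ij}:=\prod_{i'\ne i,\ j'<j}\omega(x_{i'},y_{j'}).$$

Fix all variables except $x_i$ and $y_j$, so that $T_{ij}$ is constant. Apply (3) with $\phi=\mathbf 1_{\mathcal G}U_{ij}\Phi$ and $\psi=V_{ij}\Psi$. Here $\phi$ vanishes unless $Z(x_{-i})\le1+1/q$, and in that case $\mathbb E_yT_{ij}=Z(x_{-i})^{j-1}\le e$. So each of the $q^2$ terms contributes at most $e\lambda^{2q}\eta\|\Phi\|_\infty\|\Psi\|_\infty$.

The remaining term is $\langle\mathbb E\mathbf 1_{\mathcal G}\Phi,\mathbb E\Psi\rangle$. Removing its indicator costs at most $\mathbb P(\mathcal G^c)\|\Phi\|_\infty\|\Psi\|_\infty$. Since $q\le\lambda^q$, this proves (4).

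For (5), integrating out all $y_{j'}$ with $j'\ne j$ gives

$$\mathbb E\,\pi M(x_i,y_j)=\mathbb E\Big[\mathbf 1_{\mathcal G}(x)Z(x)^{q-1}M(x_i,y_j)\prod_{i'}\omega(x_{i'},y_j)\Big].$$

On $\mathcal G$ we have $|Z^{q-1}-1|\le eq|Z-1|$, so $\mathbb E|\mathbf 1_{\mathcal G}Z^{q-1}-1|\le5q^2\lambda^q\eta$. Replacing $\mathbf 1_{\mathcal G}Z^{q-1}$ by $1$ therefore costs at most $5q^2\lambda^{2q}\eta\|M\|_\infty$.

What is left is $\mathbb E[\omega M\,z(\beta)^{q-1}]$, where $z(\beta):=\mathbb E_\alpha\omega(\alpha,\beta)\le\lambda$. By (3), $\mathbb E|z-1|\le\eta$, so replacing $z$ by $1$ costs at most $q\lambda^q\eta\|M\|_\infty$. This proves (5). □

### 2.2 Rigid configurations

To use Lemma 3, the inner product errors of an embedding must correlate with a kernel satisfying (3). We find vectors for which this holds for every embedding.

**Definition 2** *(Test matrices)* Given $D,r\in\mathbb N$, put $n:=rD$. Let $\mathcal W$ be the set of $n\times n$ matrices $W$ whose entries lie in $[-r,r]$, whose columns have $\ell_1$ norm at most $2n$, and which satisfy

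$$\|W\|_{\rm op}\le Krn/\sqrt D,\qquad\big\|(|W_{ij}|-1)_{i,j}\big\|_{\rm op}\le Krn/\sqrt D .$$

Here $K$ is a universal constant fixed in the Appendix. Set $\|M\|_{\mathcal W}:=\max_{W\in\mathcal W}n^{-2}\sum_{i,j}W_{ij}M_{ij}$.

**Lemma 4** *(Rigidity)* *There are constants $c_0,C_0>0$ with the following property. If $D\ge C_0k$ and $r\le\sqrt D$, then $\mathcal W\neq\emptyset$, and there are $a_1,\dots,a_n,b_1,\dots,b_n$ in the unit ball of $\mathbb R^D$ such that*

$$\big\|(\langle p_i,p'_j\rangle-\langle a_i,b_j\rangle)_{i,j}\big\|_{\mathcal W}\ge c_0\sqrt{\log(2r)/D}\tag{6}$$

*for all $p_1,\dots,p_n,p_1',\dots,p_n'\in\mathbb R^k$ of norm at most $2$.*

The proof is in the Appendix. We now combine the two lemmas.

Let $\mathcal A:=\{\pm a_i\}$ and $\mathcal B:=\{\pm b_j\}$, each regarded as $2n$ labelled vectors. Given an odd map $h$ on these vectors, and a $q$-tuple $x$ from either set, write

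$$\bar x:=\frac1q\sum_ix_i,\qquad L(x):=\frac1q\sum_ih(x_i).$$

For $\alpha\in\mathcal A$ and $\beta\in\mathcal B$, write $M(\alpha,\beta):=\langle h(\alpha),h(\beta)\rangle-\langle\alpha,\beta\rangle$.

**Lemma 5** *Suppose the vectors $a_i,b_j$ have property (6), $(2r)^q\le D^{1/50}$, and $h$ is an odd map into $\mathbb R^k$ with $\|h\|_\infty\le2$. Then there is $\pi\ge0$ satisfying (4) with $\zeta\le CD^{-2/5}$, and*

$$\mathbb E\,\pi(x,y)\big[\langle L(x),L(y)\rangle-\langle\bar x,\bar y\rangle\big]\ge c_0\sqrt{\log(2r)/D}-\zeta\|M\|_\infty.\tag{7}$$

**Proof** Let $W$ attain the maximum in (6) for $p_i=h(a_i)$ and $p_j'=h(b_j)$. For signs $\sigma,\sigma'$, set

$$\omega(\sigma a_i,\sigma'b_j):=|W_{ij}|+\sigma\sigma'W_{ij}\in[0,2r].$$

The two operator norm bounds give (3) with $\eta=2Kr/\sqrt D$. Lemma 3 therefore applies with $\zeta\le CD^{5/50-1/2}=CD^{-2/5}$.

Since $M$ is odd in each argument, $\mathbb E\,\omega M=n^{-2}\sum_{i,j}W_{ij}M(a_i,b_j)$. The bracket in (7) equals $q^{-2}\sum_{i,j}M(x_i,y_j)$, so (7) follows from (5) and (6). □

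## 3 A lower bound for convex combinations

Call vectors $v_1,\dots,v_m$ *well-conditioned* if $\|\sum_j\theta_jv_j\|\ge\|\theta\|/2$ for all $\theta\in\mathbb R^m$. Our main lower bound is as follows.

**Theorem 1** *(The price of convex combinations)* *There are constants $c_1>0$ and $C_1\ge3$ such that, for all $k,\tau\in\mathbb N$ and $m\ge C_1k$, there are vectors $v_1,\dots,v_m$ of norm at most one for which the segments $\mathbb S_j=[-v_j,v_j]$ satisfy*

$$\Delta_k(\overline{\mathbb S}_\tau)\ge c_1\min\Bigg\{1,\sqrt{\frac{\min\{\tau\log(m/k),\ \log m\}}{k}}\Bigg\}.$$

*If $m<k^3$, the vectors can be taken to be well-conditioned.*

The idea is that an average of $q$ signed vectors typically has length $O(q^{-1/2})$. An embedding with error $\epsilon$ must therefore preserve inner products between such averages to within about $\epsilon/\sqrt q$. Under our coupling, however, averaging does not reduce the inner product error, and (4) prevents the nonlinear part of the embedding from cancelling it.

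**Proof of Theorem 1** If $m\ge k^3$, use the points in (2). Assume from now on that $m<k^3$.

*Parameters.* Let $D:=C_2k$, where $C_2\ge\max\{C_0,2^{50}\}$ is a sufficiently large integer constant, and take $C_1\ge2C_2$. Set

$$r:=\min\Big\{\Big\lfloor\frac m{2D}\Big\rfloor,\Big\lfloor\frac{D^{1/50}}2\Big\rfloor\Big\},\qquad q:=\min\Big\{\tau,\Big\lfloor\frac{\log D}{50\log(2r)}\Big\rfloor\Big\}.$$

Then $r,q\ge1$ and $(2r)^q\le D^{1/50}$. Since $m<k^3$, either value of $r$ gives $\log(2r)\ge c\log(m/k)$. If $q<\tau$, then $q\log(2r)\ge(\log D)/100\ge(\log m)/300$. So in all cases

$$q\log(2r)\ge c\min\{\tau\log(m/k),\log m\}.\tag{8}$$

*The vectors.* Take the $2n\le m$ vectors of Lemma 4, and add zero vectors until there are $m$. Append to the $j$-th vector the $j$-th standard basis vector of $\mathbb R^m$. This leaves every $\langle a_i,b_j\rangle$ unchanged, so (6) still holds, and we keep the names $a_i,b_j$.

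After division by $\sqrt2$, these vectors lie in the unit ball and are well-conditioned. We work before this division, which affects only constants.

*Inner products.* Let $f:\overline{\mathbb S}_\tau\to\mathbb R^k$ have distance error $\epsilon$, and translate it so that $f(0)=0$. By (8), it suffices to show that

$$\epsilon\ge c\sqrt{q\log(2r)/D}.\tag{9}$$

As $q\log(2r)\le D^{1/5}$, we may assume $\epsilon\le D^{-2/5}$. Polarisation gives

$$|\langle f(s),f(t)\rangle-\langle s,t\rangle|\le2\epsilon(\|s\|+\|t\|)+\tfrac32\epsilon^2\le8\epsilon.\tag{10}$$

Averaging over the signs of $s$ and $t$ shows that the odd part $h(s):=(f(s)-f(-s))/2$ also satisfies (10). Moreover $\|h\|_\infty\le\sqrt2+\epsilon\le2$. Take $\pi$ from Lemma 5, and note that $\|M\|_\infty\le8\epsilon$.

*The nonlinear part.* Since $q\le\tau$, each $\bar x$ lies in $\overline{\mathbb S}_\tau$. Put $H(x):=h(\bar x)-L(x)$. This is a linear combination of values of $h$ whose coefficients have absolute sum $2$, and the same combination of the arguments is zero. Expanding its squared norm and using (10) gives $\|H\|_\infty^2\le32\epsilon$. Both $H$ and $L$ are odd, so $\mathbb EH=\mathbb EL=0$.

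*Comparison.* We have

$$\langle L(x),L(y)\rangle-\langle\bar x,\bar y\rangle=\big[\langle h(\bar x),h(\bar y)\rangle-\langle\bar x,\bar y\rangle\big]-\langle H(x),h(\bar y)\rangle-\langle L(x),H(y)\rangle .$$

Multiply by $\pi$ and take expectations. The left side is bounded below by (7). By (4), each of the last two terms contributes at most $C\zeta\sqrt\epsilon$.

Independence of the signs gives $\mathbb E\|\bar x\|^2\le2/q$. So (4), with $\Phi(x)=\|\bar x\|$ and $\Psi=1$, gives $\mathbb E\pi\|\bar x\|\le\sqrt{2/q}+\sqrt2\zeta$. The same holds for $\bar y$, and likewise $\mathbb E\pi\le1+\zeta$. Bounding the bracket by (10), we obtain

$$c_0\sqrt{\frac{\log(2r)}D}\le C\Big(\frac\epsilon{\sqrt q}+\zeta\epsilon+\epsilon^2+\zeta\sqrt\epsilon\Big)\le\frac{C\epsilon}{\sqrt q}+CD^{-3/5}.$$

These constants do not depend on $C_2$. For $C_2$ large enough, the last term is at most half the left side, which proves (9). □

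Taking $\tau\ge\log m$ gives, for every $m\ge C_1k$, vectors in the unit ball with

$$\Delta_k\big(\operatorname{conv}\{\pm v_1,\dots,\pm v_m\}\big)\ge c_1\min\{1,\sqrt{\log m/k}\}.\tag{11}$$

To check the dependence on $\tau$, we use Theorem 1.1 of Jain (2026). It states that for $0<\varepsilon<1/2$, every $n$-point Euclidean set has a linear embedding with distortion $1+\varepsilon$ in dimension at most $C\varepsilon^{-2}\log(2+\varepsilon^2n)$. No other proof here depends on that result.

**Proposition 1** *Let $m\ge2k$ and $\mathbb S_j=[-v_j,v_j]$ with $\|v_j\|\le1$. Then $\Delta_k(\overline{\mathbb S})\le C\min\{1,\sqrt{\log m/k}\}$. If the vectors are well-conditioned, then also $\Delta_k(\overline{\mathbb S}_\tau)\le C\sqrt{\tau\log(m/k)/k}$.*

**Proof** The first bound follows from Lemma 1 and the zero map.

For the second, put $\varepsilon:=C\sqrt{\log(m/k)/k}$. If $\varepsilon\ge1/2$, use the zero map. Otherwise Jain's theorem, applied to $\{0,\pm v_j\}$, gives a linear map $A$ into $\mathbb R^k$ with $|\langle Av_i,Av_j\rangle-\langle v_i,v_j\rangle|\le C\varepsilon$ for all $i,j$.

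A non-zero difference of two points of $\overline{\mathbb S}_\tau$ has the form $z=\sum_j\theta_jv_j$, where $\|\theta\|_1\le2$ and $\theta$ has at most $2\tau$ non-zero entries. Hence

$$\big|\|Az\|-\|z\|\big|\le\frac{C\varepsilon\|\theta\|_1^2}{\|z\|}\le\frac{C\varepsilon\|\theta\|_1}{\|\theta\|}\le C\varepsilon\sqrt\tau.\qquad\square$$

## 4 Optimal element-wise guarantees

We now allow general components, each with its own width and its own required accuracy.

**Definition 3** *(Element-wise accuracy)* Given positive tolerances $\epsilon=(\epsilon_j)_{j\in[m]}$, let $\epsilon_{\mathbb S}(s)$ be the infimum of $\sum_t\alpha_t\epsilon_{j_t}$ over all convex combinations $s=\sum_t\alpha_ts_t$ with $s_t\in\mathbb S_{j_t}$. A map $f$ is *$\epsilon$-accurate* if

$$\big|\|f(s)-f(s')\|-\|s-s'\|\big|\le\epsilon_{\mathbb S}(s)+\epsilon_{\mathbb S}(s')\qquad\text{for all }s,s'\in\overline{\mathbb S}.$$

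A component of width $w$ and tolerance $\sqrt{x/k}$ will be charged the cost

$$\chi_k(w,x):=\begin{cases}\infty,&x<w^2,\\ k^{w^2/x-1},&w^2\le x<\log k,\\ e^{-x},&x\ge\max\{w^2,\log k\}.\end{cases}$$

Up to constants, the achievable tolerances are those of total cost at most one.

**Theorem 2** *(Achievable tolerances)* *Let $k\ge2$, and let $w_j\ge1$ and $\epsilon_j>0$ for $j\in[m]$. Consider the condition*

$$\sum_{j\in[m]}\chi_k(w_j,k\epsilon_j^2)\le1.\tag{12}$$

*(i) If (12) holds, then every sequence $\mathbb S$ of subsets of a unit ball with $\mathfrak G(\mathbb S_j)\le w_j$ has a $C\epsilon$-accurate linear map into $\mathbb R^k$.*

*(ii) If (12) fails and all $\epsilon_j\le1$, then some such sequence has no $c\epsilon$-accurate map into $\mathbb R^k$, linear or otherwise.*

**Proof** Write $x_j:=k\epsilon_j^2$ and $J:=\{j:x_j<\log k\}$. For $j\in J$, put $N_j:=k^{w_j^2/x_j}$, so that $N_j>e$.

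*(i)* We keep a coarse approximation of each component in $J$ exactly, and project the remainder.

For $j\in J$, the integer $\lfloor N_j/2\rfloor+1$ is at least $\max\{2,\sqrt{N_j}\}$. By Sudakov's inequality, $\mathbb S_j$ therefore has a net of at most $\lfloor N_j/2\rfloor$ points, with radius

$$Cw_j/\sqrt{\log N_j}=C\sqrt{x_j/\log k}.$$

Let $E$ be the span of these nets. By (12), $\dim E\le\lfloor k/2\rfloor$. Let $P$ be the orthogonal projection onto $E^\perp$, and set

$$T_j:=\epsilon_j^{-1}P\mathbb S_j,\qquad T:=\operatorname{conv}\bigcup_j(T_j\cup-T_j),\qquad \ell_j:=\max\{x_j,\log k\}.$$

For every $j$ we have $\mathfrak G(T_j)\le w_j/\epsilon_j\le\sqrt k$, and the points of $T_j$ have norm at most $C\sqrt{k/\ell_j}$. Condition (12) also gives $\ell_j\ge1$ and $\sum_je^{-\ell_j}\le1$.

We now use a weighted form of the union bound in Lemma 1 of Reeve et al. (2024). By Gaussian concentration, for $u\ge1$,

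$$\mathbb P\Big(\sup_{t\in T}\langle g,t\rangle>\sqrt k+C\sqrt{ku}\Big)\le2\sum_je^{-u\ell_j}\le2e^{1-u}.$$

Thus $\mathfrak G(T)\le C\sqrt k$. Lemma 1 gives a linear map $A$ into $\mathbb R^{\lceil k/2\rceil}$ with norm error at most $C$ on $T$.

Define $f(s):=((I-P)s,APs)$, whose range has dimension at most $k$. Suppose $s$ and $s'$ have representations with weighted tolerances $\gamma$ and $\gamma'$. Then $z:=P(s-s')$ lies in $(\gamma+\gamma')T$, so

$$\big|\|f(s)-f(s')\|-\|s-s'\|\big|\le\big|\|Az\|-\|z\|\big|\le C(\gamma+\gamma').$$

Taking infima over the representations proves (i).

*(ii)* There are three cases. In each, any component not specified is $\{0\}$.

*Case 1: $x_j<w_j^2$ for some $j$.* Let $\mathbb S_j$ be the centred ball of radius $\rho:=\epsilon_j/2$ in $\mathbb R^{4k}$. Its width is at most $\sqrt{x_j}<w_j$, and it contains $16^k$ points that are $\rho/2$-separated.

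A map with error at most $\rho/4$ would send these to $\rho/4$-separated points in a ball of radius $5\rho/4$ in $\mathbb R^k$. By volume there are at most $11^k$ such points. So the error exceeds $\epsilon_j/8$, whereas $\epsilon_{\mathbb S}\le\epsilon_j$ on $\mathbb S_j$.

If Case 1 does not apply, the failure of (12) forces one of the next two cases.

*Case 2: $\sum_{j\in J}N_j>k/2$.* Put $n_j:=\lceil2C_1N_j\rceil$. Take $\sum_{j\in J}n_j\ge C_1k$ vectors as in (11), with symmetric convex hull $V$. Split them into groups of sizes $n_j$. Let $\mathbb S_j$ be the symmetric convex hull of group $j$, scaled by

$$\rho_j:=\kappa\epsilon_j\sqrt{k/\log k}\le\kappa .$$

Since $\log(2n_j)\le C\log N_j$, we have $\mathfrak G(\mathbb S_j)\le\rho_j\sqrt{2\log(2n_j)}\le C\kappa w_j$. This is at most $w_j$ for a small constant $\kappa\le1$.

Let $i\in J$ minimise $\epsilon_i$. For $v$ in group $j$, the point $\pm\rho_iv$ is a convex combination of $\pm\rho_jv\in\mathbb S_j$, with weight $\epsilon_i/\epsilon_j$, and $0\in\mathbb S_i$. By convexity, $\rho_iV\subseteq\overline{\mathbb S}$ and $\epsilon_{\mathbb S}\le2\epsilon_i$ on $\rho_iV$. But (11) gives

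$$\Delta_k(\rho_iV)\ge c_1\rho_i\sqrt{\log k/k}=c_1\kappa\epsilon_i .$$

*Case 3: $\sum_{j\notin J}e^{-x_j}>1/2$.* List these $x_j$ in increasing order as $x_{(1)},x_{(2)},\dots$. The terms of rank at most $k/4$ contribute at most $1/4$. Since $\sum_{p\ge1}(4p)^{-2}<1/4$, some $p>k/4$ has $x_{(p)}\le2\log(4p)$.

Take $p\lceil4C_1\rceil\ge C_1k$ vectors as in (11), with symmetric convex hull $V$, and split them equally among the first $p$ components in this order. Let each component be $\kappa$ times the symmetric convex hull of its group, with the constant $\kappa\le1$ small enough that its width is at most one. Then $\epsilon_{\mathbb S}\le\epsilon_{(p)}$ on $\kappa V$. As $\epsilon_{(p)}\le1$,

$$\Delta_k(\kappa V)\ge c_1\kappa\min\{1,\sqrt{\log(4p)/k}\}\ge c_1\kappa\epsilon_{(p)}/\sqrt2 .$$

In each case, no map is $c\epsilon$-accurate when $c$ is small enough. □

**Example 1** The choice $k\epsilon_j^2=2(w_j^2+\log m)$ always satisfies (12), and corresponds to (1). If $m\le k^{1-\gamma}$ with $0<\gamma<1$, then $k\epsilon_j^2=w_j^2/\gamma$ also satisfies (12). In that range, the $\log m$ can be removed for all elements simultaneously.

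For equal widths we obtain an explicit rate.

**Corollary 1** *For $k\ge2$, $m\ge1$ and $w\ge1$, the supremum of $\Delta_k(\overline{\mathbb S})$ over all sequences of $m$ subsets of a unit ball, each of Gaussian width at most $w$, is of order*

$$\min\Bigg\{1,\ \frac{w}{\sqrt k}+\sqrt{\frac{\log m}{k}}\cdot\min\Big\{1,\frac{w}{\sqrt{\log(2+k/m)}}\Big\}\Bigg\}.$$

**Proof** Let $x^*$ be the least $x$ with $m\chi_k(w,x)\le1$. By Theorem 2 and the zero map, the supremum is of order $\min\{1,\sqrt{x^*/k}\}$.

If $m\ge k$, then $x^*=\max\{w^2,\log m\}$. If $m<k$, then $x^*=\max\{w^2,\mu\log k\}$, where $\mu:=\min\{1,w^2/\log(k/m)\}$. Since $\mu\log(k/m)\le w^2$, in the second case $x^*\asymp w^2+\mu\log m$. As $w\ge1$, both cases agree with the stated formula. □

For $w=1$, the optimal error is thus of order $k^{-1/2}$ when $m\le k^{0.9}$. It rises to $\sqrt{\log k/(k\log\log k)}$ when $m\asymp k/\log k$, and to $\sqrt{\log k/k}$ when $m\asymp k$. For every $m\ge k$ and $w\ge1$, the better of a random projection and the zero map is optimal up to a constant.

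## 5 Relation to previous work and discussion

A map $f:\mathbb R^d\to\mathbb R^k$ is an *$\epsilon$-terminal embedding* of $X$ if

$$\big|\|f(s)-f(z)\|-\|s-z\|\big|\le\epsilon\|s-z\|\qquad\text{for all }s\in X,\ z\in\mathbb R^d.$$

The construction of Narayanan and Nelson (2019) passes through convex hull distortion, so (11) already limits that approach. The next result applies to every construction.

**Corollary 2** *There is a constant $\epsilon_0>0$ such that, for $n,d\ge2$ and $0<\epsilon\le\epsilon_0$, the least $k$ for which every set of at most $n$ points in $\mathbb R^d$ has an $\epsilon$-terminal embedding into $\mathbb R^k$ satisfies*

$$k\asymp\min\{n,\ d,\ \epsilon^{-2}\log n\}.$$

**Proof** The identity uses $d$ coordinates. Recording the projection onto the affine span of $X$, together with the distance to that span, uses at most $n$. Theorem 1.1 of Narayanan and Nelson (2019) gives dimension $C\epsilon^{-2}\log n$.

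For the lower bound we may assume $\min\{n,d\}\ge Ck$, and must show $\epsilon\ge c\sqrt{\log n/k}$. If $n\ge k^3$, this follows from (2) when $\epsilon_0$ is small.

Otherwise, take $D=C_2k$, $r=1$ and $q=\lfloor(\log_2D)/50\rfloor$. Let $X:=\{0,\pm a_i,\pm b_j\}\subset\mathbb R^D$, with the vectors of Lemma 4. This set has at most $4D+1\le n$ points. Let $f$ be an $\epsilon$-terminal embedding of $X$ with $f(0)=0$. As before, we may assume $\epsilon\le D^{-2/5}$.

Polarisation gives $|\langle f(s),f(z)\rangle-\langle s,z\rangle|\le9\epsilon$ for $s\in X$ and $\|z\|\le1$. Let $h$ be the odd part of $f$ on $X$. Put $F(y):=\|\bar y\|f(\bar y/\|\bar y\|)$, with $F(y):=0$ if $\bar y=0$. Then $h$ preserves inner products on $X$ to within $9\epsilon$, and for $s\in X$,

$$|\langle h(s),F(y)\rangle-\langle s,\bar y\rangle|\le9\epsilon\|\bar y\|,\qquad\big|\|F(y)\|^2-\|\bar y\|^2\big|\le3\epsilon .$$

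Expanding the square gives $\|F(y)-L(y)\|^2\le36\epsilon$. Also,

$$\langle L(x),L(y)\rangle-\langle\bar x,\bar y\rangle\le9\epsilon\|\bar y\|-\langle L(x),F(y)-L(y)\rangle .$$

Integrate against $\pi$ from Lemma 5, using (4), (7) and $\mathbb EL=0$. This gives

$$c_0\sqrt{(\log2)/D}\le9\epsilon/\sqrt q+CD^{-3/5}.$$

For $C_2$ large enough, $\epsilon\ge c\sqrt{q/D}\ge c\sqrt{\log n/k}$. □

For example, take $d=n$ and $\epsilon=\sqrt{\log n/n}$. By Jain's theorem, $O(n\log\log n/\log n)$ dimensions suffice to preserve the distances within $X$. A terminal embedding requires order $n$ dimensions in the worst case.

Our lower bounds concern worst-case sets, and particular convex unions can be much easier to embed. The hard vectors are random, and we have not proved (11) for an orthonormal basis. When $\tau\log(m/k)=o(\log m)$, we have not determined whether ill-conditioned vectors can force a larger error than Theorem 1 gives. Finally, the map in Theorem 2(i) needs to know the components, whereas the random projection in (1) does not.

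## 6 Conclusions

We determined the worst-case accuracy of dimensionality reduction for convex unions up to constants, for width bounds at least one and tolerances at most one. With at least as many components as target dimensions, the $\log m$ of Reeve et al. (2024) is necessary for every map, until the error reaches the trivial constant level. With fewer components, keeping a subspace exactly and projecting the remainder gives all the improvement that is possible. The same argument separates terminal embeddings from ordinary Johnson–Lindenstrauss embeddings.

## Appendix

**Proof of Lemma 4** Put $\ell:=\sqrt{\log(2r)}$ and $\mathcal U_p:=\{u\in\mathbb R^p:\|u\|_\infty\le r,\ \|u\|_1\le2p\}$. By enlarging $C_0$, we may assume that $D$ exceeds any given constant.

We use the following estimate twice. Suppose $X_1,\dots,X_p$, not necessarily independent, satisfy $\mathbb P(|X_i|>t)\le4e^{-t^2/2\sigma^2}$ for all $t>0$. Then

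$$\mathbb E\sup_{u\in\mathcal U_p}\frac1p\sum_iu_iX_i\le C\sigma\ell.\tag{13}$$

Indeed, the supremum is at most $2t+(r/p)\sum_i(|X_i|-t)_+$. Take $t=\sqrt2\sigma\ell$ and integrate the tails.

*Step 1: the vectors $a_i$.* We find $r$ orthonormal bases of $\mathbb R^D$ whose union $a_1,\dots,a_n$ satisfies

$$\Big\|\frac1n\sum_iu_ia_i\Big\|\le\frac{C\ell}{\sqrt D}\qquad\text{for all }u\in\mathcal U_n.\tag{14}$$

Choose the bases independently from Haar measure, and consider the seminorm $\varphi(z):=\sup_{u\in\mathcal U_n}n^{-1}\sum_iu_i\langle a_i,z\rangle$. For a fixed unit vector $z$, the numbers $\langle a_i,z\rangle$ form $r$ independent uniform points on $S^{D-1}$. By (13), $\mathbb E\varphi(z)\le C\ell/\sqrt D$.

Since $\|u\|^2\le2rn$ on $\mathcal U_n$, the quantity $\varphi(z)$ is a $\sqrt{2/D}$-Lipschitz function of these points. On a product of copies of $S^{D-1}$ with the Euclidean metric, a $\Lambda$-Lipschitz function exceeds its mean by $t\Lambda$ with probability at most $e^{-cDt^2}$. This follows by tensorising the logarithmic Sobolev inequality on the sphere (Ledoux 2001, Chapter 5).

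Hence $\varphi(z)\le C\ell/\sqrt D$ except with probability $6^{-D}$. A union bound over a $1/2$-net of size $5^D$ gives (14). Fix such bases.

*Step 2: a Gaussian matrix has a good test matrix.* Let $g_1,\dots,g_n$ be independent standard Gaussian vectors in $\mathbb R^D$. Put

$$b_j:=\frac{g_j}{2\sqrt D},\qquad G_{ij}:=\langle a_i,b_j\rangle,\qquad \xi_{ij}:=\langle a_i,g_j\rangle .$$

Choose $\theta\ge0$ with $\mathbb P(|\xi_{ij}|\ge\theta)=1/r$, and define

$$W_{ij}:=r\operatorname{sign}(\xi_{ij})\mathbf 1\{|\xi_{ij}|\ge\theta\}.$$

Split $W$ into $r$ blocks of size $D\times n$, one for each basis. Within a block the entries are independent.

The number of non-zero entries in one column of one block is binomial, with mean $D/r\ge\sqrt D$. All these numbers are at most $2D/r$, except with probability $D^2e^{-\sqrt D/3}$. On that event every column of $W$ has $\ell_1$ norm at most $2n$.

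Both $W_{ij}$ and $|W_{ij}|-1$ are centred and bounded by $r$ in absolute value. So each block of either matrix has expected squared operator norm at most $Cr^2n$ (Vershynin 2018, Theorem 4.4.5). Summing over the blocks, each full matrix has expected squared operator norm at most $Cr^3n=Cr^2n^2/D$. By Markov's inequality, we can fix $K$ so that $\mathbb P(W\in\mathcal W)\ge3/4$. In particular $\mathcal W$ is non-empty. It is also compact and symmetric, so $\|\cdot\|_{\mathcal W}$ is a seminorm.

Let $Y:=n^{-2}\sum_{i,j}W_{ij}\xi_{ij}$. For a standard normal variable $\xi$,

$$\mathbb EY=\mathbb E\big[|\xi|\ \big|\ |\xi|\ge\theta\big]\ge\max\{\theta,\mathbb E|\xi|\}\ge c\ell .$$

Independence of the columns gives $\operatorname{Var}Y\le r^2/n\le D^{-1/2}$. So $Y\ge c\ell/2$ with probability at least $3/4$. When $W\in\mathcal W$, we have $\|G\|_{\mathcal W}\ge Y/(2\sqrt D)$. Therefore, for a universal $c_0>0$,

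$$\mathbb E\|G\|_{\mathcal W}\ge4c_0\ell/\sqrt D .$$

*Step 3: distance from a fixed matrix.* Fix a matrix $M_0$. Since $G$ and $-G$ have the same law, the triangle inequality gives $\mathbb E\|M_0-G\|_{\mathcal W}\ge\mathbb E\|G\|_{\mathcal W}$.

For any fixed $W\in\mathcal W$, the coefficient of $g_j$ in $n^{-2}\sum_{i,j}W_{ij}G_{ij}$ has norm at most $C\ell/(nD)$, by (14). So $\|M_0-G\|_{\mathcal W}$ is a $C\ell/(D\sqrt n)$-Lipschitz function of $(g_1,\dots,g_n)$. Gaussian concentration gives a universal $c_2>0$ with

$$\mathbb P\big(\|M_0-G\|_{\mathcal W}<2c_0\ell/\sqrt D\big)\le e^{-c_2nD}.\tag{15}$$

*Step 4: rounding the embeddings.* For $0<\delta\le1$, let $\Gamma$ be the set of points of $(\delta/\sqrt k)\mathbb Z^k$ with norm at most $3$. By volume, $|\Gamma|\le(15/\delta)^k$.

Given $p_i,p_j'$ of norm at most $2$, round every coordinate independently and without bias to an adjacent grid value. This produces $\tilde p_i,\tilde p_j'\in\Gamma$, and

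$$X_{ij}:=\langle\tilde p_i,\tilde p_j'\rangle-\langle p_i,p_j'\rangle=\langle\tilde p_i-p_i,\tilde p_j'\rangle+\langle p_i,\tilde p_j'-p_j'\rangle .$$

Apply Hoeffding's inequality to each term, conditioning on $\tilde p_j'$ in the first. The $X_{ij}$ then satisfy the hypothesis of (13) with $\sigma=3\delta/\sqrt k$. Since $\mathcal W\subseteq\mathcal U_{n^2}$, some rounding has $\|X\|_{\mathcal W}\le C\delta\ell/\sqrt k$. Choose $\delta:=c\sqrt{k/D}$ so that this is at most $c_0\ell/\sqrt D$.

The number of possible matrices $(\langle\tilde p_i,\tilde p_j'\rangle)_{i,j}$ is at most

$$|\Gamma|^{2n}\le\exp\big(nk\log(CD/k)\big)\le e^{c_2nD/2},$$

provided $D/k\ge C_0$ and $C_0$ is large enough. By (15), with probability at least $1-e^{-c_2nD/2}$, all of them are at distance at least $2c_0\ell/\sqrt D$ from $G$. Also, all $\|b_j\|\le1$ except with probability $ne^{-D/2}$.

Both events hold for some choice of the $g_j$. For that choice, the triangle inequality gives (6). □
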